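# GLISp-r revisited: an exact convergence criterion and an extension with optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference-based optimization looks for the best tuning of a decision vector when the only feedback is which of two tunings a decision-maker prefers. Previtali, Mazzoleni, Ferramosca and Previdi introduced the algorithm GLISp-r and stated that it converges globally on every compact subset of $\mathbb R^n$. We show that this statement is false in every dimension, and that for $n\ge4$ it fails even with the hyper-parameters of their experiments. We then find the exact criterion. Once runs of consecutive exploitation steps are capped, convergence is guaranteed if and only if the constraint set has zero Riesz 2-capacity. For boxes this means $n\le2$, with sharp worst-case rates $N^{-1/2}$ and $(\log N)^{-1/2}$ after $N$ samples. Finally, we propose an extension, GLISp-rm, that converges under the original hypotheses in every dimension at the minimax rate $N^{-1/n}$. It converges linearly on well-conditioned preferences, possibly multimodal, without knowing their conditioning. A matching lower bound describes all the linear rates that any method can attain.

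## 1 Introduction

In *Preference-Based Optimization (PBO)*, an algorithm shows two samples to a *Decision-Maker (DM)* and learns which one is better. The aim is to reach the most preferred sample with few queries.

*Surrogate-based methods* choose each sample by balancing a model of the DM's tastes against a reward for exploration. GLISp [3] uses a radial basis function model and the Inverse Distance Weighting (IDW) exploration function of [4]. GLISp-r [1] rescales these two terms and cycles the weight between them. The main theorem of [1, Theorem 4] states that GLISp-r converges for every compact constraint set, every continuous rational preference and all hyper-parameters, provided that the cycle contains a pure exploration step. A broader scheme is studied in [2]. We know of no convergence rate for these methods.

IDW exploration turns out to generate *greedy Riesz energy points*. López García and Saff [5] analyzed such sequences and proved their denseness in several cases where the kernel exponent is at least the dimension of the set [5, Corollary 2.22]. We borrow their device of summing potentials along the sequence. In GLISp-r, however, greedy points alternate with exploitation samples, and this changes the answer.

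Other exploration rules are better understood. Farthest-point sampling and its relaxations cover a set at the optimal rate [7, 8], and exploration steps have been used to obtain guarantees for surrogate methods that observe function values [9, 10, 11]. The rank-based method SequOOL [12] has error $\exp(-cN/\log N)$ on functions of near-optimality dimension zero, without knowing their smoothness. Gradientless Descent [13] searches at several radii around the best sample and converges linearly on monotone transforms of smooth strongly convex functions. Guarantees for convex preferences, stated in terms of the preference relation alone, appear in [14].

In this work, *we replace the convergence theorem of [1] with sharp results*. In particular, we:

1. Disprove it in every dimension (Propositions 1 and 2);
2. Give necessary and sufficient conditions for the convergence of GLISp-r with capped cycling and with pure exploration, with sharp rates in the first case (Theorems 2 and 3);
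3. Propose GLISp-rm, which converges under the hypotheses of [1], and prove a worst-case bound and a preference-dependent bound for it (Theorem 4), together with matching lower bounds (Section 5.3).

The table summarizes the results for a box. Rates refer to the worst-case error on Lipschitz scoring functions. Those in the second row hold for every tuning with a pure exploration step and are attained by some tuning.

| Method | $n=1$ | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|---|
| GLISp-r as published | can fail | can fail | can fail | can fail |
| GLISp-r, capped cycling | $N^{-1/2}$ | $(\log N)^{-1/2}$ | can fail | can fail |
| GLISp-r, pure exploration | converges | converges | converges | can fail |
| GLISp-rm | $N^{-1}$ | $N^{-1/2}$ | $N^{-1/3}$ | $N^{-1/n}$ |

Section 2 states the problem, and Section 3 recalls the surrogate model and the exploration function. Section 4 exhibits the shortcomings of GLISp-r and introduces the remedy. Section 5 proves the convergence theorems, and Section 6 concludes.

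## 2 Problem formulation

Let $\Omega\subset\mathbb R^n$ be an infinite compact *constraint set* of diameter at most $D$, taken after any rescaling of the variables. We write $B(y,s)$ and $\bar B(y,s)$ for open and closed Euclidean balls.

The DM has a complete, transitive and continuous preference relation $\succsim$ on $\Omega$, with strict part $\succ$ and indifference $\sim$. By Debreu's theorem [15], there is a continuous *scoring function* $f:\Omega\to\mathbb R$ such that $x\succsim y$ if and only if $f(x)\le f(y)$. Conversely, every continuous $f$ defines such a relation. Let $f^*$ be the minimum of $f$ and $\mathcal X^*$ its set of minimizers.

An algorithm starts from $N_0\ge2$ distinct points of $\Omega$, called the *initial design*, and adds one sample per iteration. Put $\mathcal X_N=\{x_1,\dots,x_N\}$. Each $x_{N+1}$ is compared with the best earlier sample $x_{best}(N)$ and replaces it if strictly preferred. The same rule is used within the initial design.

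**Definition 1 (Convergence).** A run *converges* if $f(x_{best}(N))\to f^*$. Its *fill distance* and its *distance to optimality* are
$$h_N=\max_{x\in\Omega}\operatorname{dist}(x,\mathcal X_N),\qquad e_N=\operatorname{dist}(x_{best}(N),\mathcal X^*).$$

The sequence $h_N$ is nonincreasing, and it tends to zero exactly when the samples are dense in $\Omega$. We use the following form of a classical principle [16].

**Lemma 1.** *Every run satisfies $f(x_{best}(N))-f^*\le\omega_f(h_N)$, where $\omega_f$ is the modulus of continuity of $f$. If a run is not dense in $\Omega$, then it is also a non-convergent run for some continuous scoring function.*

*Proof.* Some sample lies within $h_N$ of a minimizer, which gives the bound. Now suppose that $y\in\Omega$ and that $B(y,s)$ contains no sample. Replace $f$ by $f(x)-A\max\{0,s-\|x-y\|\}$, where $As>f(y)-f^*$. No answer changes, and the new value at $y$ is below $f^*$. ∎

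The next quantities depend only on $\succsim$.

**Definition 2 (Ordinal condition number).** For $\varepsilon\ge0$, let $\kappa(\varepsilon)$ be the least $\kappa\ge1$ such that, for all $x,v\in\Omega$,
$$v\succsim x\quad\Longrightarrow\quad\operatorname{dist}(v,\mathcal X^*)\le\max\{\varepsilon,\ \kappa\operatorname{dist}(x,\mathcal X^*)\}.\tag{1}$$
Set $\kappa(\varepsilon)=\infty$ if there is none. For $\varepsilon>0$, let $M(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $\mathcal X^*$.

For $\varepsilon>0$, $\kappa(\varepsilon)$ is always finite. Indeed, by compactness and continuity, there is $s>0$ such that every point within $s$ of $\mathcal X^*$ is strictly preferred to every point at distance at least $\varepsilon$. Hence $\kappa(\varepsilon)\le\max\{1,D/s\}$.

**Remark 1.** If $a\|x-x^*\|^\gamma\le f(x)-f^*\le b\|x-x^*\|^\gamma$ on $\Omega$, with $a,b,\gamma>0$, then $\kappa(\varepsilon)\le\kappa(0)\le(b/a)^{1/\gamma}$. Such bounds hold whenever the global minimizer is unique and interior, and $f$ is $C^2$ near it with positive definite Hessian. There may be any number of local minima.

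## 3 Handling exploration and exploitation

### 3.1 Surrogate model

The surrogate of [1, 3] is
$$\hat f_N(x)=\sum_{i=1}^N\beta_i\phi_i(x),\qquad\phi_i(x)=\varphi(\alpha\|x-x_i\|),\tag{2}$$
with radial function $\varphi$ and shape parameter $\alpha>0$. The coefficients minimize $\frac\lambda2\|\beta\|^2+\sum_h w_h\xi_h$ over $\beta$ and slacks $\xi_h\ge0$, subject to
$$\begin{aligned}\hat f_N(x)-\hat f_N(x')&\le-\sigma+\xi_h&&\text{if query $h$ found }x\succ x',\\ |\hat f_N(x)-\hat f_N(x')|&\le\sigma+\xi_h&&\text{if query $h$ found }x\sim x'.\end{aligned}$$
Here $\lambda\ge0$, $\sigma>0$ and $w_h>0$. Since the objective is nonnegative, two facts are immediate:

- **(S1)** If $\lambda>0$ and all answers are ties, then $\hat f_N\equiv0$.
- **(S2)** Suppose that $\lambda=0$ and all answers are strict. If an expansion $F$ of the form (2) satisfies $F(x)<F(x')$ for every recorded answer $x\succ x'$, then all large positive multiples of $F$ are optimal surrogates.

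### 3.2 Exploration function

As in Shepard's weighting [17], we allow any exponent $p>0$. Define
$$U_N(x)=\sum_{i=1}^N\|x-x_i\|^{-p},\qquad\rho_N=U_N^{-1/p},\qquad z_N=-\frac2\pi\arctan(\rho_N^2),\tag{3}$$
with $U_N=\infty$ and $\rho_N=0$ on $\mathcal X_N$. The IDW function of [1] is the case $p=2$. Clearly,
$$N^{-1/p}\operatorname{dist}(x,\mathcal X_N)\le\rho_N(x)\le\operatorname{dist}(x,\mathcal X_N).\tag{4}$$
In particular, $z_N$ is differentiable at the samples, and hence everywhere. Minimizing $z_N$ is the same as minimizing $U_N$, and we put $m_N=\min_\Omega U_N<\infty$.

Repeated samples may be kept in (3) or dropped. Our upper bounds hold under both conventions, and our counterexamples have no repetitions.

The *potential* of a probability measure $\mu$ on $\Omega$ is $V^\mu(x)=\int\|x-y\|^{-p}d\mu(y)$, and its *energy* is $\int V^\mu d\mu$. Let $W\in(0,\infty]$ be the infimum of the energy. The set $\Omega$ has *zero Riesz $p$-capacity* if $W=\infty$. For $k\ge2$, define $d_k>0$ by
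$$\binom k2d_k^{-p}=\min_{y_1,\dots,y_k\in\Omega}\ \sum_{i<j}\|y_i-y_j\|^{-p}.\tag{5}$$

**Theorem 1 (Classical potential theory [6, Chapters I–II], [5, Section 1]).** *We have $d_k^{-p}\to W$. If $W<\infty$, then a measure of energy $W$ exists. Every such measure $\mu$ satisfies $V^\mu\le2^pW$ on $\mathbb R^n$. If also $n-2\le p<n$, then $V^\mu\le W$ on $\mathbb R^n$.*

For $p\ge n$ and $k\ge2$, define the decreasing function
$$r(k)=\begin{cases}k^{1/p-1/n}&\text{if }p>n,\\(\log k)^{-1/n}&\text{if }p=n.\end{cases}$$
The following estimates are standard (cf. [19, 20]). Appendix A contains a proof.

**Lemma 2.** *Let $p\ge n$. Then $d_k\le Cr(k)$. If $\Omega$ has positive volume, then $m_N\le CNr(N)^{-p}$ for any $N\ge2$ samples. The constant $C$ depends only on $\Omega$ and $p$.*

Thus $W=\infty$ whenever $p\ge n$. If $p<n$ and $\Omega$ has an interior point, then $W<\infty$, because the uniform measure on a ball has finite energy.

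## 4 Next candidate sample search

GLISp-r chooses $x_{N+1}$ as a minimizer over $\Omega$ of the *acquisition function*
$$a_N=\delta\,\bar f_N+(1-\delta)\,\bar z_N.\tag{6}$$
The bars denote min-max rescaling of $\hat f_N$ and $z_N$ over a finite set containing $\mathcal X_N$. We need only two properties of this rescaling. First, $\bar z_N$ is an increasing affine function of $z_N$. Second, $\bar f_N$ is an increasing affine function of $\hat f_N$ whenever $\hat f_N$ is identically zero or is nonconstant on $\mathcal X_N$.

The weight $\delta$ runs cyclically through a list $\Delta$ of $N_{cycle}$ numbers in $[0,1]$. In the *greedy cycling* of [1], the algorithm moves to the next entry only after a query that brings no improvement. In *capped cycling*, it also moves on once the current entry has been used $G$ times in a row. If $0\in\Delta$ and $G<\infty$, then any
$$T=G\,N_{cycle}$$
consecutive iterations include one with $\delta=0$.

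The published algorithm has $p=2$ and $G=\infty$. It does not specify which solution to take when a subproblem has several, so a *run* is any sequence obtained by solving the subproblems exactly.

### 4.1 Shortcomings of GLISp-r

The first shortcoming is that exploration never enters the interior of $\Omega$ when $p=2$ and $n\ge4$.

**Proposition 1.** *Let $p\le n-2$ and let $G$ be arbitrary. Every minimizer of $z_N$ over $\Omega$ lies on $\partial\Omega$. Consequently, no run converges in either of the following cases:*

1. *$\Delta=\langle0\rangle$, and $\mathcal X^*$ meets neither $\partial\Omega$ nor the initial design.*
2. *$\lambda>0$, all entries of $\Delta$ are below 1, and $f(x)=\min\{0,\|x-y\|-s\}$, where $B(y,s)\subset\Omega$ contains no initial sample.*

*Proof.* The Laplacian of the kernel is
$$\nabla^2\|x\|^{-p}=p(p+2-n)\|x\|^{-p-2}.\tag{7}$$
If $p<n-2$, then $U_N$ has negative Laplacian off $\mathcal X_N$. If $p=n-2$, it is harmonic and nonconstant on the connected set $\mathbb R^n\setminus\mathcal X_N$. In both cases it has no local minimum there, which proves the first claim.

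In case 1, all samples lie in the compact set $\partial\Omega\cup\mathcal X_{N_0}$, on which $f>f^*$.

In case 2, suppose that $f$ vanishes on $\mathcal X_N$, as it does for $N=N_0$. Then $\hat f_N\equiv0$ by (S1). Since $\delta<1$, the point $x_{N+1}$ minimizes $z_N$. It therefore lies on $\partial\Omega$, and $f(x_{N+1})=0$. By induction, the error equals $s$ forever. ∎

Case 2 includes the tuning $\lambda=10^{-6}$, $\Delta=\langle0.95,0.7,0.35,0\rangle$ used in [1], for any radial function and any recalibration of $\alpha$. Case 1 is consistent with the poor performance of pure exploration reported there for $n=5$.

For the other two shortcomings we use the *test tuning*
$$\varphi(t)=\frac1{1+t^2},\qquad\alpha=1\ \text{(no recalibration)},\qquad\lambda=0,\qquad\Delta=\langle1,0\rangle,$$
which is admissible in [1]. Put $F_\eta=-\phi_1-\eta\phi_2$. The function $F_0$ has the unique minimizer $x_1$, and $|F_\eta-F_0|\le\eta$. Hence:

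- **(F)** Fix $\tau>0$ and finitely many points other than $x_1$. For all small $\eta>0$, the value of $F_\eta$ at each of these points exceeds $F_\eta(x_1)$, and all minimizers of $F_\eta$ over $\Omega$ lie in $B(x_1,\tau)$.

The second shortcoming is that greedy cycling may never reach the zero weight.

**Proposition 2.** *Let $\Omega$ be convex, let $n$ and $p$ be arbitrary, and let $G=\infty$. For every initial design, the test tuning has a non-convergent run on some function $f(x)=\|x-x^*\|^2$ with $x^*\in\Omega$.*

*Proof.* Put $b=\|x_2-x_1\|$ and $x(t)=x_1+t(x_2-x_1)/b$. Let $x^*=x(t^*)$, where $t^*=\frac13\min_{2\le i\le N_0}\|x_i-x_1\|$. The initial answers are then $x_1\succ x_i$ for $2\le i\le N_0$.

Projecting an outside point onto the segment $[x_1,x_2]$ decreases its distances to both endpoints. So the minimizers of $F_\eta$ lie on this segment. For $0\le t<b$,
$$\frac d{dt}F_\eta(x(t))=\psi(b-t)\,(q(t)-\eta),\qquad\psi(t)=\frac{2t}{(1+t^2)^2},\quad q(t)=\frac{\psi(t)}{\psi(b-t)}.$$
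Since $q(0)=0$ and $q'(0)>0$, the function $q$ is strictly increasing on some $[0,t_0]$ with $0<t_0\le t^*/2$.

Choose $\eta_0\in(0,q(t_0))$ so that (F) holds for all $\eta\le\eta_0$, with $\tau=t_0$ and the points $x_2,\dots,x_{N_0}$. For such $\eta$, the unique minimizer of $F_\eta$ is $x(q^{-1}(\eta))$. Moreover, $F_\eta(x(t))$ is strictly decreasing on $[0,q^{-1}(\eta)]$.

Take $0<\eta_{N_0}<\eta_{N_0+1}<\dots<\eta_0$. We claim that $x_{N+1}=x(q^{-1}(\eta_N))$ defines a run. Each of these samples improves on the previous best, so $\delta$ stays equal to 1. By the monotonicity just shown, $F_{\eta_N}$ respects all answers on $\mathcal X_N$. By (S2), a multiple of it is an optimal surrogate, and $x_{N+1}$ minimizes (6). This proves the claim. Along this run, $f(x_{best}(N))\ge(t^*/2)^2$. ∎

The third shortcoming is that exploitation samples may pile up at one point. In Section 5.1 we show that such a cluster repels the exploration samples.

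**Lemma 3.** *Suppose that there are points $v_j\in\Omega\setminus\{x_1\}$ with*
$$v_j\to x_1,\qquad\liminf_j\frac{\langle v_j-x_1,\,x_2-x_1\rangle}{\|v_j-x_1\|}>0.\tag{8}$$
*Let $f(x)=\|x-x_1\|$ and $\tau>0$. For every $G$ and $p$, the test tuning has a run with distinct samples and weights $1,0,1,0,\dots$, whose weight-one samples lie in $B(x_1,\tau)$ and converge to $x_1$.*

*Proof.* While the samples are distinct, all answers are $x_1\succ x_i$, so the weights alternate. A weight-zero step always gives a new point.

At a weight-one step, choose $\eta$ as in (F), for the radius $\tau/N$ and the points $x_2,\dots,x_N$. By (S2), a multiple of $F_\eta$ is an optimal surrogate. We have $\nabla F_\eta(x_1)=-2\eta\,\phi_2(x_1)^2(x_2-x_1)$, so (8) gives $F_\eta(v_j)<F_\eta(x_1)$ for large $j$. Any minimizer of $F_\eta$ is therefore a new point, and it lies in $B(x_1,\tau/N)$. ∎

If $\Omega$ is convex, (8) holds for every initial design, including Latin hypercube designs.

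### 4.2 Multiscale exploration strategy

Besides capping the cycle, we make two changes. First, the exponent in (3) grows with the number of samples:
$$p_N=\max\{2,\log_2N\}.$$
By (4), $\rho_N$ is then within a factor 2 of the distance to $\mathcal X_N$, however the samples cluster.

Second, half of the exploration steps are confined to a ball around the best sample. Fix *priorities* $g_j>0$, $j\ge1$, with
$$\sum_{j\ge1}1/g_j\le1,$$
for example $g_j=j(j+1)$. List all pairs $(j,i)$ of positive integers in nondecreasing order of $ig_j$. The position of $(j,i)$ in the list is at most
$$\sum_{j'\ge1}\lfloor ig_j/g_{j'}\rfloor\le ig_j.\tag{9}$$
For $t\ge1$, define
$$R_t=\begin{cases}D&\text{if $t$ is odd},\\ D\,2^{-\lfloor(i-1)/2^{jn}\rfloor}&\text{if $t$ is even and $(j,i)$ has position $t/2$}.\end{cases}\tag{10}$$
Each index $j$ thus describes a search that halves its radius every $2^{jn}$ steps. The searches share time in the manner of Levin's universal search [18].

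## 5 Algorithm GLISp-rm and convergence

The extension keeps the surrogate of GLISp-r and its single comparison per sample. The letter "m" stands for multiscale. A parameter $\theta\in(0,1]$ allows the exploration subproblem to be solved inexactly.

**Algorithm 1 (GLISp-rm).** The inputs are those of GLISp-r, a cap $G<\infty$, priorities $(g_j)$ and $\theta$. After the initial design, repeat:

1. Build $\hat f_N$, and build $z_N$ with exponent $p_N$.
2. If $\delta>0$, choose $x_{N+1}\in\Omega$ by minimizing (6), to any accuracy.
3. If this is the $t$-th iteration with $\delta=0$, put $\Omega_t=\Omega\cap\bar B(x_{best}(N),R_t)$. Choose $x_{N+1}\in\Omega_t$ with $\rho_N(x_{N+1})\ge\theta\max_{\Omega_t}\rho_N$.
4. Compare $x_{N+1}$ with $x_{best}(N)$, and update $\delta$ by capped cycling.

We first determine what a fixed exponent can achieve, and then analyze Algorithm 1.

### 5.1 Global convergence of GLISp-r

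In this subsection $p$ is fixed and (6) is minimized over all of $\Omega$.

**Lemma 4.** *Let $k\ge2$ and let $G$ be arbitrary. If at least $k-1$ of the first $N$ samples were chosen with $\delta=0$, then*
$$h_N\le(2N/k)^{1/p}\,d_k.\tag{11}$$

*Proof.* Let $y_1,\dots,y_{k-1}$ be such samples, in order, and let $y_k$ minimize $U_N$. The minima $m_i$ are nondecreasing in $i$. Therefore $\sum_{i<j}\|y_i-y_j\|^{-p}\le m_N$ for each fixed $j\in\{2,\dots,k\}$. Evaluating $U_N$ at a point farthest from $\mathcal X_N$ gives $m_N\le Nh_N^{-p}$. Summing over $j$ and using (5), we obtain $\binom k2d_k^{-p}\le(k-1)Nh_N^{-p}$, which is (11). ∎

**Theorem 2 (Convergence of GLISp-r with capped cycling).** *Fix $\Omega$, $p>0$ and $G<\infty$, and consider cycles with $0\in\Delta$.*

1. *All runs converge, for all continuous preferences, initial designs and remaining hyper-parameters, if and only if $\Omega$ has zero Riesz $p$-capacity. If $\Omega$ has an interior point, this is equivalent to $p\ge n$.*
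2. *If $p\ge n$, every run satisfies $h_N\le Cr(N)$, where $C$ depends only on $\Omega,p,N_0,T$.*
3. *Let $p\ge n$ and let $\Omega$ be a box with nonempty interior. For every initial design there is $c>0$ such that, for every $N\ge N_0$, some run of the test tuning on some 1-Lipschitz $f$ has $f(x_{best}(N))-f^*\ge c\,r(N)$.*

*Proof. Upper bounds.* For $N\ge N_0+T$, Lemma 4 applies with $k=1+\lfloor(N-N_0)/T\rfloor$, and $N/k\le N_0+T$. If $W=\infty$, then $d_k\to0$ by Theorem 1, so the run converges by Lemma 1. Item 2 follows in the same way from Lemma 2.

*Necessity in item 1.* Suppose that $W<\infty$, and take $\mu$ as in Theorem 1. For any samples,
$$m_N\le\int U_N\,d\mu=\sum_{i=1}^NV^\mu(x_i)\le2^pWN.\tag{12}$$
Choose $x_1$ in the support of $\mu$. A measure of finite energy has no atoms, so every neighborhood of $x_1$ in $\Omega$ is uncountable. Choose $v_j\to x_1$ in $\Omega\setminus\{x_1\}$ such that the unit vectors $(v_j-x_1)/\|v_j-x_1\|$ converge. Taking for $x_2$ a sufficiently late term of this sequence gives (8). If $\Omega$ is convex, any initial design has both of these properties.

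Consider the run of Lemma 3, and fix $R>0$ with $(2R)^{-p}>3\cdot2^pW$. For large $N$, at least $N/3$ samples lie in $B(x_1,R)$. By (12), on this ball
$$U_N\ge\tfrac N3(2R)^{-p}>m_N.$$
Hence only finitely many weight-zero samples fall in $B(x_1,R)$. The weight-one samples converge to $x_1$, so the closure of the run meets $B(x_1,R)$ in a countable set. The run is therefore not dense, and Lemma 1 turns it into a non-convergent one. The last sentence of item 1 was noted after Lemma 2.

*Item 3.* Fix $N$, and take the run of Lemma 3 with a radius $\tau$ to be chosen. Consider a weight-zero step made with $N'<N$ samples present. Then $N'=N_0+2j-1$ for some $j\ge1$, and at least $j+1\ge N'/N_0$ samples lie in $B(x_1,\tau)$. By Lemma 2,
$$\frac{N'}{N_0}\big(\|x_{N'+1}-x_1\|+\tau\big)^{-p}\le m_{N'}\le CN'r(N')^{-p}\le CN'r(N)^{-p}.$$
Thus $\|x_{N'+1}-x_1\|\ge c_1r(N)-\tau$, where $c_1=(CN_0)^{-1/p}$.

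Choose $\tau=c_2r(N)$, with $0<c_2\le c_1/4$ and $3c_2r(2)\le\min_{2\le i\le N_0}\|x_i-x_1\|$. No point of $\mathcal X_N$ then has distance from $x_1$ in $(\tau,3\tau)$. Let $y$ be the point of $[x_1,x_2]$ at distance $2\tau$ from $x_1$, so that $B(y,\tau)$ misses $\mathcal X_N$. The function
$$f(x)=\tfrac14\min\{\|x-x_1\|,\ 4\|x-y\|-\tau\}$$
is 1-Lipschitz and equals $\frac14\|x-x_1\|$ outside $B(y,\tau)$. It gives the same answers on $\mathcal X_N$, while $f(x_{best}(N))-f^*=\tau/4$. ∎

For $p=2$, removing exploitation altogether gains exactly one dimension. The first half of the next proof adapts [5, Theorem 2.1].

**Theorem 3 (Convergence of pure exploration).** *Let $\Delta=\langle0\rangle$. All runs converge, for all compact $\Omega\subset\mathbb R^n$ and all continuous preferences, if and only if $p>n-2$. For the published algorithm, this means $n\le3$.*

*Proof.* Necessity follows from Proposition 1. Let $p>n-2$. The cap has no effect on this cycle, so Theorem 2 settles the case $W=\infty$.

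Suppose that $W<\infty$, so that $p<n$. As in (12), Theorem 1 gives $m_N\le WN$. Put
$$E_N=\sum_{i<j\le N}\|x_i-x_j\|^{-p}=E_{N_0}+\sum_{i=N_0}^{N-1}m_i.$$
Then $\binom N2d_N^{-p}\le E_N\le E_{N_0}+\binom N2W$. Hence $2E_N/N^2\to W$, which forces $\limsup m_N/N=W$.

Pass to a subsequence on which $m_N/N\to W$ and the uniform measures on $\mathcal X_N$ converge weakly to some $\nu$. For the continuous kernel $\min\{L,\|x-y\|^{-p}\}$, these measures have energy at most $2E_N/N^2+L/N$. Letting $N\to\infty$ and then $L\to\infty$ shows that $\nu$ has energy $W$. By Theorem 1, $V^\nu\le W$ on $\mathbb R^n$.

Suppose that some $y\in\Omega$ lies outside the closure of the samples. Along the subsequence, $V^\nu(y)=\lim U_N(y)/N\ge W$, so $y$ maximizes $V^\nu$ on $\mathbb R^n$. But $y$ is outside the support of $\nu$. By (7), $V^\nu$ is smooth near $y$ with positive Laplacian, a contradiction. The samples are therefore dense, and Lemma 1 applies. ∎

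**Remark 2.** Lemma 4 also covers the published greedy cycling. Every $N_{cycle}$ successive non-improving queries include one with $\delta=0$. Hence, for $n\le2$, a run of the published algorithm with $0\in\Delta$ converges unless its fraction of non-improving queries tends to zero.

### 5.2 Global convergence of GLISp-rm

Let $s_k$ be the largest $s$ such that $\Omega$ contains $k$ points at mutual distances at least $s$. By comparing volumes, a closed ball of radius $R$ contains at most
$$(1+2R/s)^n\tag{13}$$
points at mutual distances at least $s$. In particular, $s_k\le3Dk^{-1/n}$.

**Theorem 4 (Convergence of GLISp-rm).** *Let $\Omega\subset\mathbb R^n$ be compact and infinite, let $\succsim$ be complete, transitive and continuous, and let $0\in\Delta$. Every run of Algorithm 1 converges, whatever its surrogates and remaining hyper-parameters. More precisely:*

1. *For $N\ge N_0+2T$ and $k=1+\lfloor(N-N_0)/(2T)\rfloor$,*
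$$h_N\le\frac2\theta\,s_k\le\frac{6D}\theta\,k^{-1/n}.$$
2. *Let $0<\varepsilon<D$, and let $j$ be any integer with $2^j\ge25\,M(\varepsilon)^{1/n}\kappa(\varepsilon)/\theta$. Then $e_N\le\varepsilon$ for all*
$$N\ge N_0+2T\,g_j\,2^{jn}\,\lceil\log_2(D/\varepsilon)\rceil.\tag{14}$$

*Proof.* Since $N^{-1/p_N}\ge1/2$, inequality (4) shows that the $t$-th weight-zero step satisfies
$$\operatorname{dist}(x_{N+1},\mathcal X_N)\ge\frac\theta2\operatorname{dist}(x,\mathcal X_N)\qquad\text{for all }x\in\Omega_t.\tag{15}$$

*Item 1.* For odd $t$ we have $\Omega_t=\Omega$. At least $k-1$ of the first $N$ samples come from such steps. By (15) and the monotonicity of the fill distance, each is at least $\theta h_N/2$ away from all earlier samples. Together with $x_1$, they show that $s_k\ge\theta h_N/2$. Convergence follows from Lemma 1.

*Item 2.* Write $\kappa=\kappa(\varepsilon)$, $M=M(\varepsilon)$, $K=2^{jn}$ and $L=\lceil\log_2(D/\varepsilon)\rceil$. For $\ell\ge0$, let *block $\ell$* consist of the $K$ steps assigned to the pairs $(j,i)$ with $\ell K<i\le(\ell+1)K$. These steps use the radius $D2^{-\ell}$, and the blocks occur in order. Other steps may be interleaved with them.

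We prove by induction on $\ell=0,\dots,L$ that
$$e_N\le\max\{\varepsilon,D2^{-\ell}\}\quad\text{at all times after the first $\ell$ blocks are complete.}\tag{16}$$
This is trivial for $\ell=0$. Assume it for some $\ell<L$, and put $R=D2^{-\ell}>\varepsilon$. Let $N'$ be the number of samples at the end of block $\ell$, and let
$$u=\min_{x\in\mathcal X_{N'}}\operatorname{dist}(x,\mathcal X^*).$$

At every step of the block we have $e_N\le R$, so $\Omega_t$ contains a point of $\mathcal X^*$. That point is at distance at least $u$ from the current samples. By (15), the $K$ samples of the block are at mutual distances at least $\theta u/2$. Each also lies within $2R$ of $\mathcal X^*$, so together they are covered by $M$ closed balls of radius $3R$.

If $u>R/(2\kappa)$, then (13) gives
$$K\le M\Big(1+\frac{12R}{\theta u}\Big)^n<M\Big(1+\frac{24\kappa}\theta\Big)^n\le M\Big(\frac{25\kappa}\theta\Big)^n\le K,$$
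which is impossible. So some $x\in\mathcal X_{N'}$ lies within $R/(2\kappa)$ of $\mathcal X^*$. For all $N\ge N'$ we have $x_{best}(N)\succsim x$, and (1) yields $e_N\le\max\{\varepsilon,R/2\}$. This proves (16).

By (9), the pair $(j,LK)$ has position $P\le LKg_j$. It is used at the $2P$-th weight-zero step, which occurs within $2PT$ iterations. Taking $\ell=L$ in (16) completes the proof. ∎

**Remark 3.** Take $g_j=j(j+1)$. If the minimizer is unique and $\kappa=\kappa(0)<\infty$, then (14) gives the linear rate
$$e_N\le2D\exp\Big(-\frac{c\,(N-N_0)}{\kappa^n\log^2(2\kappa)}\Big),$$
where $c>0$ depends only on $n,T,\theta$. The algorithm is given neither $\kappa$ nor the budget. Item 1 holds at the same time, with no assumption on $\kappa$.

### 5.3 Optimality of the rates

Item 1 of Theorem 4 uses the packing argument of [7, 8], and its optimality is standard. Run any deterministic method on $f\equiv0$. Among $N+1$ disjoint open balls of radius $s=s_{N+1}/2$ centered in $\Omega$, some ball $B(y,s)$ misses $\mathcal X_N$. On the 1-Lipschitz function $\min\{0,\|x-y\|-s\}$, the best sample then has error $s$. So item 1 is optimal on every $\Omega$, up to constant factors in the error and in the budget.

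Item 2 carries an overhead $g_j$ for not knowing $\kappa$. We show that the summability of $1/g_j$ is exactly what any method needs.

Let $\Omega=[-1,1]^n$. For $j\ge1$, let $\mathcal F_j$ be the class of continuous functions with a unique minimizer and $\kappa(0)\le2^j$. A method *attains* a positive sequence $(c_j)$ if there are constants $A_j>0$ such that, for all $j$, all $f\in\mathcal F_j$ and all $N$,
$$e_N\le A_j2^{-c_jN}\quad\text{with probability at least }1/2.$$
The method may be randomized and may even observe the values of $f$.

**Theorem 5 (Attainable linear rates).** *For a positive sequence $(c_j)$, the following are equivalent:*

1. *Some method attains $(\gamma c_j)$ for some $\gamma>0$.*
2. *$\sum_j2^{jn}c_j<\infty$.*
3. *GLISp-rm, with suitable priorities, attains $(\gamma c_j)$ for some $\gamma>0$, with the bound holding in every run.*

*Proof.* Clearly 3 implies 1.

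*2 implies 3.* Put $S=\sum_j2^{jn}c_j$. Take $\theta=1$, $g_1=\dots=g_5=10$ and $g_{j+5}=2S/(2^{jn}c_j)$. The reciprocals sum to 1. For $f\in\mathcal F_j$, apply (14) with the index $j+5$ and $\varepsilon=D2^{-L}$, $L=1,2,\dots$. This gives $e_N\le2D\,2^{-\gamma c_j(N-N_0)}$, where $\gamma=1/(4TS\,32^n)$.

*1 implies 2.* We may assume that $\gamma=1$. Let $f_0(x)=\|x\|$. For $y\in\Omega$ and $0<s\le\|y\|$, define
$$f_{y,s}(x)=\min\Big\{\|x\|,\ \Big(1+\frac{\|y\|}s\Big)\big(2\|x-y\|-s\big)\Big\}.$$
Its unique minimizer is $y$. Outside $B(y,s)$, the second term is at least $\|x-y\|+\|y\|$, so $f_{y,s}=f_0$ there.

To bound its condition number, suppose that $f_{y,s}(v)\le f_{y,s}(x)$.

- If $\|x-y\|<s/2$, both values are negative, and so $\|v-y\|\le\|x-y\|$.
- If $\|x-y\|\ge s/2$ and $v\in B(y,s)$, then $\|v-y\|\le2\|x-y\|$.
- If $\|x-y\|\ge s/2$ and $v\notin B(y,s)$, then $\|v\|\le\|x\|$. Hence $\|v-y\|\le\|x-y\|+2\|y\|\le(1+4\|y\|/s)\|x-y\|$.

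Therefore $\kappa(0)\le5\|y\|/s$.

For $\ell\ge0$, the shell $Q_\ell=\{x:2^{-\ell-1}<\|x\|<2^{-\ell}\}$ contains an open ball of radius $2^{-\ell-2}$. For $j\ge5$, it therefore contains at least $a2^{jn}$ disjoint balls $B(y,s)$ of radius $s=5\cdot2^{-\ell-j}$, where $a>0$ depends only on $n$. Each corresponding function $f_{y,s}$ belongs to $\mathcal F_j$.

Run the method on $f_0$. If its first $N$ samples miss one of these balls, then with the same random choices it takes the same samples on $f_{y,s}$, where $e_N\ge s$. Hence the ball is hit with probability at least $1/2$ whenever $s>A_j2^{-c_jN}$. This condition reads
$$\ell<c_jN-B_j,\qquad B_j=j+\log_2(A_j/5).\tag{17}$$
Under (17), the expected number $n_\ell$ of the first $N$ samples that lie in $Q_\ell$ is at least $a2^{jn}/2$.

Fix $J\ge5$. A sum of distinct powers $2^{jn}$ is at most twice its largest term, so
$$n_\ell\ge\frac a4\sum_{j=5}^J2^{jn}\,\mathbf 1\{\ell<c_jN-B_j\}.$$
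The shells are disjoint. Summing over $\ell$ gives
$$N\ge\frac a4\sum_{j=5}^J2^{jn}(c_jN-B_j).$$
Divide by $N$, and let $N\to\infty$ and then $J\to\infty$. We obtain $\sum_{j\ge5}2^{jn}c_j\le4/a$. ∎

## 6 Conclusions

The convergence theorem of [1] does not hold as stated. With capped cycling, its conclusion holds exactly on sets of zero Riesz 2-capacity, and on a square the rate can be logarithmic. With pure exploration, it holds for all constraint sets exactly when $n\le3$. GLISp-rm converges under the original hypotheses and has the optimal worst-case rate. With suitable priorities, it also matches every attainable sequence of linear rates up to a constant factor.

The failure for $n\ge4$ does not depend on how ties are resolved in the subproblems. The examples for $n\le3$, including the lower bounds in Theorem 2, use $\lambda=0$ and particular optimal solutions of the surrogate's linear program. Whether the regularized tuning used in the experiments of [1] can fail in these dimensions remains open. The numerical performance of GLISp-rm has not been tested here.

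## References

1. D. Previtali, M. Mazzoleni, A. Ferramosca, F. Previdi. GLISp-r: a preference-based optimization algorithm with convergence guarantees. *Comput. Optim. Appl.* 86, 2023. arXiv:2202.01125.
2. D. Previtali, M. Mazzoleni, A. Ferramosca, F. Previdi. A unified surrogate-based scheme for black-box and preference-based optimization. arXiv:2202.01468, 2022.
3. A. Bemporad, D. Piga. Global optimization based on active preference learning with radial basis functions. *Mach. Learn.* 110, 2021.
4. A. Bemporad. Global optimization via inverse distance weighting and radial basis functions. *Comput. Optim. Appl.* 77, 2020.
5. A. López García, E. B. Saff. Asymptotics of greedy energy points. *Math. Comp.* 79, 2010. Numbering as in arXiv:0901.3840.
6. N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.
7. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.
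8. L. Pronzato, A. Zhigljavsky. Quasi-uniform designs with optimal and near-optimal uniformity constant. arXiv:2112.10401, 2021.
9. R. G. Regis, C. A. Shoemaker. Constrained global optimization of expensive black box functions using radial basis functions. *J. Global Optim.* 31, 2005.
10. A. D. Bull. Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.* 12, 2011.
11. H. Kim, J. Hong, K. Lee. Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187, 2026.
12. P. L. Bartlett, V. Gabillon, M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019.
13. D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, Q. Zhang. Gradientless descent: high-dimensional zeroth-order optimization. *ICLR*, 2020.
14. K. Scheinberg, Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.
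15. G. Debreu. Continuity properties of Paretian utility. *Internat. Econom. Rev.* 5, 1964.
16. A. Törn, A. Žilinskas. *Global Optimization*. Springer, 1989.
17. D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *Proc. ACM National Conference*, 1968.
18. L. A. Levin. Universal sequential search problems. *Probl. Inf. Transm.* 9, 1973.
19. D. P. Hardin, E. B. Saff. Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds. *Adv. Math.* 193, 2005.
20. T. Erdélyi, E. B. Saff. Riesz polarization inequalities in higher dimensions. *J. Approx. Theory* 171, 2013.

## Appendix A. Additional proofs

**Proof of Lemma 2.** All constants below are positive and depend only on $\Omega$ and $p$.

Place $\Omega$ in a half-open cube, and at level $\ell\ge0$ divide the cube into $2^{\ell n}$ congruent cells. Take distinct points $y_1,\dots,y_k\in\Omega$. If $\ell^*$ is the last level at which $y_i$ and $y_j$ share a cell, then
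$$\sum_{\ell=0}^{\ell^*}2^{\ell p}\le C_12^{\ell^*p}\le C_2\|y_i-y_j\|^{-p}.$$
By the Cauchy–Schwarz inequality, at least $k^22^{-\ell n}-k$ ordered pairs with $i\ne j$ share a cell at level $\ell$. This number is at least $k^22^{-\ell n}/2$ when $2^{\ell n}\le k/2$. Therefore
$$\sum_{i\ne j}\|y_i-y_j\|^{-p}\ge\frac{k^2}{2C_2}\sum_{\ell\ge0:\ 2^{\ell n}\le k/2}2^{\ell(p-n)}\ge c\,k^2r(k)^{-p},$$
and (5) gives $d_k\le Cr(k)$.

For the second bound, choose $\tau=c'N^{-1/n}<D$ so that $N$ balls of radius $\tau$ have total volume at most $\operatorname{vol}(\Omega)/2$. Averaging $U_N$ over $\Omega\setminus\bigcup_iB(x_i,\tau)$ gives
$$m_N\le\frac{2N}{\operatorname{vol}(\Omega)}\int_{\tau\le\|x\|\le D}\|x\|^{-p}\,dx\le CNr(N)^{-p}.\qquad∎$$
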